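\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lsum}{\lambda_{\Sigma}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bG}{\mathbf{\Gamma}}

\begin{document}
\title{Backpressure with Windowed Spraying (BWS)\\ and the Optimal Delay of Cell-Partitioned Networks with Paired Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backpressure with adaptive redundancy (BWAR) is throughput optimal, but its queue bound does not say how much delay the duplicates save. We propose backpressure with windowed spraying (BWS), an algorithm that uses an ideal control plane and is not told the load. With bounded i.i.d.\ arrivals and channels, BWS is throughput optimal and satisfies a bound of the BWAR form, up to a factor arbitrarily close to one. If every pair of nodes meets, and arrivals are Bernoulli with per-node rates below a constant fraction of the encounter rate, it also satisfies an explicit delay bound. In the cell-partitioned model this bound is order-optimal among uncoded policies. We then consider that model with paired traffic, $N\ge128$ nodes, density $d\le2$ and any load $\rho<1$. We prove that the minimum delay over all uncoded policies is of order $\frac1d\big(\log N+\frac{N\rho}{1-\rho+d}+\frac1{N(1-\rho)}\big)$. BWS attains this order when $1-\rho\ge d/4$, and a new two-hop policy attains it otherwise. The latter also attains the exact optimal constant as $\rho\to1$. In that limit, at constant density, it improves on the classical two-hop delay by a factor of order $N^2$.
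\end{abstract}

\section{Introduction}

The backpressure algorithm of Tassiulas and Ephremides~\cite{TE} stabilizes a network at every rate vector interior to its capacity region. It steers packets by differences in queue length, so it has little to steer by when queues are short. In encounter-based mobile networks there is a second source of delay: the last holder of a packet must wait to meet the destination. Replication shortens this wait, but it consumes capacity.

Alresaini, Sathiamoorthy, Krishnamachari and Neely~\cite{BWAR} introduced BWAR, which adds duplicates to backpressure without losing throughput. Their main theorem bounds the mean number of undelivered packets by
\begin{equation}\label{eq:bwar}
\bar U\le\frac{\bar\beta-\overline{\Gamma^2}-2\overline{U\cdot\Gamma}}{2\epsilon}.
\end{equation}
Here $\bar\beta/2\epsilon$ is the usual backpressure bound, and the subtracted terms account for deliveries by duplicates. Those terms are not evaluated in~\cite{BWAR}, where relating the gain to the traffic and the mobility is left as future work.

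The main explicit results for the cell-partitioned model used in~\cite{BWAR} are due to Neely and Modiano~\cite{NM}. Take $N$ nodes at constant density, with per-node rate $\lambda$ equal to a fraction $\rho$ of capacity. Their two-hop policy has delay $\Theta(N/(1-\rho))$. With redundancy they obtain delay $O(\sqrt N)$ at rates of order $1/\sqrt N$, and $O(\log N)$ at rates of order $1/(N\log N)$. Their lower bounds are $\Omega(\log N)$ and $\Omega(N\lambda)$. This leaves a gap at low load, and an unbounded gap near capacity.

We close both gaps. Our contributions are as follows.
\begin{itemize}
\item We propose BWS. With bounded i.i.d.\ arrivals and channels it keeps a bound of the form~\eqref{eq:bwar}, up to a factor arbitrarily close to one. When all pairs of nodes meet and the traffic is Bernoulli, it has an explicit delay bound for per-node rates up to a constant fraction of the encounter rate (Theorem~\ref{thm:bws}). In the cell-partitioned model this bound is order-optimal for every such traffic matrix (Theorem~\ref{thm:low}).

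\item For the cell-partitioned model with paired traffic and density at most two, we determine the optimal delay of uncoded policies up to absolute constants, at every load (Theorem~\ref{thm:opt}). At constant density it is
\[
\Theta\Big(\log N+N\rho+\frac1{N(1-\rho)}\Big).
\]
Thus delay $O(\log N)$ is possible up to rates of order $(\log N)/N$, and delay $O(N)$ up to load $1-N^{-2}$. We also find the exact heavy-traffic constant.

\item The same theorem shows that sparse networks behave differently. When the density is below $1-\rho$, the factor $N\rho/(1-\rho)$ is unavoidable, even with replication and central control, and BWS is order-optimal.
\end{itemize}

Section~\ref{sec:alg} describes BWS and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:cell} treats the cell-partitioned model. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} concludes.

\section{Backpressure with Windowed Spraying}\label{sec:alg}

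\subsection{Network Model and Traditional Backpressure}

There are $N$ nodes, time is slotted, and the network is empty at $t=1$. The channel state is i.i.d.\ over slots and determines the feasible vectors of link rates, which are bounded integers. Links may idle. At the end of slot $t$, node $n$ receives $A_n^c(t)$ new packets for destination $c\ne n$. The arrival vectors are bounded, i.i.d., and independent of the channels, with mean $\blam=(\lambda_n^c)\neq0$.

Let $\lsum$ be the sum of the entries of $\blam$, and $\lmax$ its largest row or column sum. We call the arrivals \emph{Bernoulli} if they are independent across nodes and each node receives at most one packet per slot. The capacity region $\Lambda$ is closed and convex.

Let $U(t)$ be the number of distinct undelivered packets at the start of slot $t$. For a process $X$, write $\bar X=\limsup_T\frac1T\sum_{t\le T}\E X(t)$. Following Little's theorem, the average delay is $W=\bar U/\lsum$.

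As in~\cite{BWAR}, each packet has one \emph{original}, and $Q_n^c(t)$ counts the originals for $c$ at node $n$. Of these, $\gamma_n^c(t)$ have just been delivered by a duplicate and are deleted. The remaining $U_n^c(t)=Q_n^c(t)-\gamma_n^c(t)$ are undelivered. The corresponding vectors are $\bQ,\bG,\bU$, and $U_c^c=0$. In a \emph{backpressure slot}, originals are sent at feasible rates $\mu_{ab}^c(t)$ that maximize
\[
\sum_{a,b,c}\mu_{ab}^c(t)\big(U_a^c(t)-U_b^c(t)\big),
\]
with ties broken arbitrarily.

\subsection{BWS Scheduling and Routing}

Fix $\eta\in(0,1/4]$ and a \emph{pairing rule}. This is a randomized rule that sees only the current channel state, and picks node-disjoint directed links that can simultaneously carry one packet each. Its \emph{encounter rate} is
\[
\alpha=N\min_{a\ne b}\Pr\{(a,b)\text{ is picked}\}\in[0,1].
\]

Time is divided into epochs $[T,2T)$ with $T=1,2,4,\dots$. At the start of an epoch, BWS computes the empirical values $\hat\alpha,\hat\lambda_\Sigma,\hat\lambda_{\max}$ from all earlier slots (they are zero for $T=1$). For this purpose the pairing rule is evaluated in every slot. The epoch is \emph{light} if $\hat\alpha>0$ and $\hat\lambda_{\max}\le\hat\alpha/8$. Other epochs consist entirely of backpressure slots.

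A light epoch uses a window $w$ and a copy budget $R$:
\[
w=\Big\lceil\log_2N+\frac{12\hat\lambda_\Sigma}{\eta\hat\alpha}\Big\rceil,\qquad
R=\max\Big\{1,\Big\lfloor\frac N{8w}\Big\rfloor\Big\}.
\]
Each source keeps a copy of its own undelivered packets. In addition, each node has one duplicate buffer of size one per destination. A packet is \emph{active} if some duplicate buffer holds it, and \emph{waiting} otherwise. Holders may own \emph{tickets}, each of which permits one more copy. A node with tickets is \emph{busy}. Node $b$ is \emph{open for $c$} if $b\ne c$ and its buffer for $c$ is empty. Duplicates and tickets are erased at the start of every epoch.

At the start of each slot BWS nominates a maximal set of waiting packets under two constraints. Each source has at most one nominee, and each destination has at most $w$ packets that are active or nominated. With probability $1-\eta$ the slot is a backpressure slot. Otherwise it has one of the following types, each with probability $\eta/3$, and every picked link $(a,b)$ acts accordingly.
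\begin{itemize}
\item \emph{Release.} If $a$ has a nominee for $c$, and $b$ is open for $c$ and not busy, then $b$ receives a copy and $R-1$ tickets.
\item \emph{Spray.} If $a$ has $m\ge1$ tickets of a packet for $c$, and $b$ is open for $c$, then $a$ spends one ticket to give $b$ a copy. If $b$ is not busy, it also takes $\lfloor(m-1)/2\rfloor$ of the remaining tickets.
\item \emph{Deliver.} If $a$ has a duplicate for $b$, it delivers it.
\end{itemize}
When a packet is delivered, all its copies and tickets are deleted. Thus a busy node has tickets of only one packet, and an active packet with $k$ holders has $R-k$ tickets.

\subsection{Control Information}

Like the ideal-removal variants of BWAR, BWS assumes a control plane that announces deliveries. It also uses this plane for the estimates, slot types and nominations. The control plane carries no payload, and we do not charge for it.

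\section{Mathematical Analysis}\label{sec:analysis}

\subsection{Review of the Drift Analysis}

Write $\E_t$ for expectation given the history before slot $t$, $\Delta X=X(t+1)-X(t)$, and $\|\cdot\|$ for the Euclidean norm. Put
\begin{align*}
\beta&=\sum_{n,c}\Big[\Big(\sum_b\mu_{nb}^c\Big)^2+\Big(A_n^c+\sum_a\mu_{an}^c\Big)^2\Big],\\
\psi&=\sum_{n,c}U_n^c\Big(\sum_b\mu_{nb}^c-\sum_a\mu_{an}^c\Big).
\end{align*}
Squaring the queue dynamics gives, as in~\cite{BWAR},
\begin{equation}\label{eq:drift}
\|\bQ(t+1)\|^2\le\|\bU(t)\|^2+\beta-2(\psi-\bU\cdot\mathbf A).
\end{equation}
We use two standard facts. First, in a backpressure slot~\cite{GNT},
\begin{equation}\label{eq:mw}
\E_t\psi\ge\bU(t)\cdot\blam'\quad\text{for all }\blam'\in\Lambda.
\end{equation}
Second, suppose that a nonnegative process starts at zero, has bounded increments, and has conditional drift below a negative constant whenever it exceeds a fixed level. Then it has an exponential moment that is bounded uniformly in time~\cite{Hajek}.

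\subsection{Analysis of BWS}

\begin{theorem}\label{thm:bws}
(a) If $(\lambda_n^c+\epsilon)_{n,c}\in\Lambda$ for some $\epsilon>0$, then BWS is stable and
\begin{equation}\label{eq:a}
\bar U\le\frac{\overline{\beta-\|\bG\|^2-2\,\bU\cdot\bG}}{2(1-2\eta)\epsilon}.
\end{equation}
If $2\blam\notin\Lambda$, the factor $1-2\eta$ can be omitted.

(b) If $N\ge128$, the arrivals are Bernoulli, and $\lmax\le\eta\alpha/3000$, then, with an absolute implied constant,
\begin{equation}\label{eq:b}
W=O\Big(\frac{\log N}{\eta\alpha}+\frac{\lsum}{(\eta\alpha)^2}\Big).
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of (a)]
If $\alpha=0$, no epoch is light. If $\alpha>0$, call an epoch \emph{accurate} when $\hat\lambda_\Sigma/\hat\alpha$ and $\hat\lambda_{\max}/\hat\alpha$ are within a factor two of their true values. By Hoeffding's inequality, epoch $[T,2T)$ is inaccurate with probability exponentially small in $T$. Queues grow at most linearly, so inaccurate epochs contribute a finite amount to $\sum_t\E U(t)$.

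If $\lmax\le\alpha/4$, then $2\blam\in\Lambda$. Indeed, splitting each flow of $2\blam$ equally over all $N$ intermediate nodes, as in~\cite{Valiant}, loads each link by at most $4\lmax/N\le\alpha/N$.

Suppose $2\blam\notin\Lambda$. Then $\lmax>\alpha/4$, so no accurate epoch is light. Outside the inaccurate epochs, \eqref{eq:mw} gives $\E_t\psi\ge\bU\cdot\blam+\epsilon U$.

Suppose instead $2\blam\in\Lambda$. In a light epoch, write $1-\eta=\eta+(1-2\eta)$ and apply~\eqref{eq:mw} twice:
\begin{align}
\E_t\psi&\ge2\eta\,\bU\cdot\blam+(1-2\eta)(\bU\cdot\blam+\epsilon U)\nonumber\\
&=\bU\cdot\blam+(1-2\eta)\epsilon U.\label{eq:slack}
\end{align}
This inequality also holds in the other epochs.

In either case, substitute into~\eqref{eq:drift}, use $\|\bU\|^2=\|\bQ\|^2-\|\bG\|^2-2\bU\cdot\bG$, take expectations and sum over $t$. The squared norms of $\bQ$ telescope, and the claim follows.
\end{IEEEproof}

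\begin{IEEEproof}[Proof of (b)]
Put $\nu=\eta\alpha/3$, so that $\lmax\le\nu/1000$. Every accurate epoch is light. Condition on the history before such an epoch $[T,2T)$. Then
\begin{equation}\label{eq:w}
\frac{2\lsum}\nu\le w\le\log_2N+1+\frac{8\lsum}\nu\le\frac N8,
\end{equation}
and hence $N/16\le wR\le N/8$.

A given link is picked in a slot of a given duplicate type with probability at least $\nu/N$. These events are disjoint for links that share a node. At most $wR$ buffers for $c$ are occupied, so every sender has at least $7N/8-2\ge3N/4$ receivers open for $c$. Call the state \emph{crowded} if more than $N/2$ nodes are busy. In an uncrowded state, at least $N/4$ of these receivers are not busy.

\emph{Step 1: a potential for each packet.}
Let $h(m)=m\log_2(2m)$ and $h(0)=0$. A waiting packet has potential $3w$, and a delivered packet has potential $0$. An active packet has potential $w+\frac1R\sum_a h(m_a)$, where $m_a$ counts its tickets at node $a$. This lies in $[w,2w]$, because $\log_2(2R)\le w$. When $m$ tickets are split, both parts are at most $m/2$, so $\sum h$ falls by at least $m$. The potential of a packet never increases within the epoch.

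In an uncrowded state, the potential of an active packet with $k$ holders falls in expectation by at least
\[
\frac\nu4\cdot\frac{R-k}R+\frac{k\nu}N\,w\ \ge\ \frac\nu{16}.
\]
The two terms come from spraying and delivery. A nominee is released with probability at least $\nu/4$, so its potential also falls by at least $\nu/16$ in expectation.

\emph{Step 2: two balance inequalities.}
Suppose $\Delta X=I-D$, where $0\le D\le X$ and the inputs $I\ge0$ are i.i.d.\ and independent of the past. Then $\Delta(X^2)\le-XD+2XI+I^2$. Let $\langle\cdot\rangle$ denote the expected average over the first $j$ slots of the epoch. Summing gives
\begin{align}
\langle D\rangle&\le\E I+X(T)/j,\label{eq:lin}\\
\langle XD\rangle&\le2\langle X\rangle\E I+\E I^2+X(T)^2/j.\label{eq:quad}
\end{align}
We omit the boundary terms, those divided by $j$, until Step 4.

\emph{Step 3: counting packets.}
In an uncrowded state, maximality of the nominees puts every packet in at least one of the following three classes. Let $U_1,U_2,U_3$ be their sizes, set to zero in crowded states.

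The first class consists of the active packets. Applying~\eqref{eq:lin} to the total potential gives
\[
\langle U_1\rangle\le48w\lsum/\nu.
\]

The second consists of the waiting packets whose source has a nominee. Apply~\eqref{eq:quad} to the number of packets waiting at one source. If that source has a nominee and the state is uncrowded, then $\E_tD\ge\nu/4$. Summing over sources gives
\[
\langle U_2\rangle\le\big(8\lmax\langle U\rangle+4\lsum\big)/\nu.
\]

The third consists of the packets whose destination $c$ has $w$ active or nominated packets. Apply~\eqref{eq:quad} to the total potential of the packets for $c$, which is between $w$ and $3w$ times their number. With $\lambda^c=\sum_n\lambda_n^c$ we have $\E I=3w\lambda^c$ and $\E I^2\le18w^2\lambda^c$. If the window is full and the state is uncrowded, then $\E_tD\ge w\nu/16$. Summing over $c$ gives
\[
\langle U_3\rangle\le288\big(\lmax\langle U\rangle+\lsum\big)/\nu.
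\]

To treat crowded states, write $U=B+H/R$. Here $H$ counts occupied duplicate buffers, and $B$ is the number of waiting packets plus $1/R$ times the number of tickets. The expected number of deliveries in a slot is at least $\nu H/N$. So~\eqref{eq:lin}, applied to $U$, gives
\[
\langle H/R\rangle\le16w\lsum/\nu.
\]
Each busy node spends a ticket with probability at least $3\nu/4$. In a crowded state, $B$ therefore loses at least $3\nu N/(8R)\ge3\nu w$ in expectation before arrivals. By~\eqref{eq:quad} and~\eqref{eq:w},
\[
\langle B\mathbf 1_{\rm crowded}\rangle\le\frac{2\lsum\langle U\rangle+\lsum+\lsum^2}{3\nu w}\le\frac{\langle U\rangle}3+\frac{\lsum}\nu.
\]
Add the five bounds. The coefficient of $\langle U\rangle$ on the right is at most $0.296+1/3<2/3$, so
\begin{equation}\label{eq:epoch}
\langle U\rangle\le3(293+64w)\lsum/\nu.
\end{equation}

\emph{Step 4: boundary terms.}
The omitted terms add at most $KU(T)^2$ to $j\langle U\rangle$, where $K$ does not depend on $T$ or $j$. Both $2\blam$ and the matrix with all entries $\alpha/N$ lie in $\Lambda$. Hence~\eqref{eq:slack} holds in every slot with $\epsilon=\alpha/(2N)$. By~\eqref{eq:drift} and concavity of the square root, $\|\bU\|$ has drift below a negative constant whenever it is large. Its increments are bounded, so $\sup_T\E U(T)^2<\infty$ by~\cite{Hajek}.

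Only $O(\log t)$ epochs begin by time $t$. Thus neither the boundary terms nor the inaccurate epochs affect $\bar U$, and~\eqref{eq:b} follows from~\eqref{eq:epoch} and~\eqref{eq:w}.
\end{IEEEproof}

\textbf{Remark:} Part (a) is the guarantee~\eqref{eq:bwar}, with the averages taken under BWS. Part (b) involves only the parameters of the network, and it includes all queueing and contention. It needs neither symmetric traffic nor independence between different links.

\section{Model-based Analysis}\label{sec:cell}

\subsection{The Cell-Partitioned Model}

In every slot, each node is placed independently and uniformly in one of $C$ cells. Each cell can carry one packet from one of its nodes to one other. We assume $N\ge128$ and density $d=N/C\le2$, which includes the value $d\approx1.79$ used in~\cite{BWAR}. A \emph{policy} may be centralized, know the rates, and replicate packets freely. It may not code packets or see the future. All implied constants in this section are absolute.

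Two given nodes are the only occupants of a common cell with probability $q=C^{-1}(1-1/C)^{N-2}\ge1/(16C)$. Let $X_1$ count the cells with at least two nodes. Then $\binom N2q\le\E X_1\le\binom N2/C\le Nd/2$. We let the pairing rule pick a uniformly random ordered pair in each such cell, so that $d/32\le\alpha\le d/2$.

The next theorem adapts the lower bounds of~\cite{NM} to arbitrary traffic matrices.

\begin{theorem}\label{thm:low}
With Bernoulli arrivals, every policy has
\[
W\ge\max\Big\{\frac{\ln(N/2)}{2d},\ \frac{\lsum}{16d^2}\Big\}.
\]
Hence BWS with $\eta=1/4$ is within a constant factor of optimal for every traffic matrix with $\lmax\le\alpha/12000$.
\end{theorem}

\begin{IEEEproof}
If the expected long-run fraction of packets with delay above an integer $s$ is at least $1/2$, then $W\ge(s+1)/2$.

A node has company with probability at most $d$. After $j$ slots, a packet is therefore known to at most $(1+d)^j$ nodes in expectation. Each of them meets the destination with probability $1/C$. So the packet is delivered within $s$ slots with probability at most $(1+d)^s/N$. Take $s=\lfloor\ln(N/2)/d\rfloor$ for the first bound.

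For the second, let $k=2Nd/\lsum$ and $s=\lfloor C/(4k)\rfloor$. There are at most $Nd/2$ transmissions per slot in expectation. In the long run, at most a quarter of the packets are thus transmitted more than $k$ times in their first $s$ slots. A packet is delivered within $s$ slots while known to at most $k$ nodes with probability at most $sk/C\le1/4$. Hence $W\ge C/(8k)$.

The last claim follows from~\eqref{eq:b}.
\end{IEEEproof}

From now on we consider the \emph{paired traffic} of~\cite{BWAR,NM}. The number $N$ is even, and the nodes form \emph{couples} $\{a,a'\}$. Each node $a$ has Bernoulli arrivals of rate $\lambda$ for $a'$. Let $X_2$ count the cells that contain a couple. The largest $\lambda$ whose traffic matrix lies in $\Lambda$ is~\cite{NM}
\[
\lambda^*=\frac{\E(X_1+X_2)}{2N}=\Theta(d).
\]
Note that $X_1+X_2\le N$ and $\lambda^*\le\min\{d,1\}/2$.

Put $\rho=\lambda/\lambda^*$. Let $A$ be the total number of arrivals in a slot, and define
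\[
\xi=2A-X_1-X_2,\quad m=-\E\xi=2N(\lambda^*-\lambda),
\]
and $\sigma^2=\operatorname{Var}\xi$. Resampling the position of one node changes $X_1+X_2$ by at most two, and changes it with probability at most $2d$. The Efron--Stein inequality gives $\operatorname{Var}(X_1+X_2)\le4Nd$, so
\begin{equation}\label{eq:var}
2N\lambda\le\sigma^2\le6Nd.
\end{equation}

\begin{theorem}\label{thm:opt}
For paired traffic and $0<\rho<1$, the infimum $W^*$ of the delay over all policies satisfies
\begin{equation}\label{eq:opt}
W^*=\Theta\Big(\frac1d\Big[\log N+\frac{N\rho}{1-\rho+d}+\frac1{N(1-\rho)}\Big]\Big).
\end{equation}
BWS with $\eta=1/4$ has
\begin{equation}\label{eq:bwscell}
W=O\Big(\frac1d\Big[\log N+\frac{N\rho}{1-\rho}\Big]\Big)
\end{equation}
at every load, and so attains~\eqref{eq:opt} when $1-\rho\ge d/4$. Balanced relaying, defined in Section~\ref{sec:br}, attains~\eqref{eq:opt} when $1-\rho<d/4$. For fixed $N$ and $C$, it also attains the limit
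\begin{equation}\label{eq:ht}
\lim_{\lambda\uparrow\lambda^*}(\lambda^*-\lambda)W^*=\frac{\sigma^2|_{\lambda=\lambda^*}}{8N^2\lambda^*}.
\end{equation}
\end{theorem}

The proof uses the following structure. A \emph{cross pair} is a pair of nodes from different couples. Two couples $\{a,a'\}$ and $\{b,b'\}$ determine a \emph{block} of four cross pairs. The block has two \emph{sides}, $\{ab,a'b'\}$ and $\{ab',a'b\}$. If $a$ hands one of its own packets to $b$, then $b$ can deliver it over $a'b$. So a first hop on one side creates work for the other side.

\subsection{Lower Bounds Near Capacity}

\begin{lemma}\label{lem:lb}
Every policy satisfies
\[
\bar U\ge\frac{\sigma^2}{4m}-\frac N4
\quad\text{and}\quad
\bar U\ge\Omega\Big(\frac{N^2}{1-\rho+d}\Big)-N^2.
\]
\end{lemma}

\begin{IEEEproof}
We may assume $\bar U<\infty$. Since $U$ grows by at most $N$ per slot, this implies $\E U(t)=o(t)$.

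An undelivered packet is \emph{fresh} if it has never been transmitted, and \emph{relayed} otherwise. Let $G$ be twice the number of fresh packets plus the number of relayed packets, so that $G\le2U$. A cell containing a couple can lower $G$ by at most two. Any other cell with at least two nodes can lower it by at most one. Call a cell \emph{wasteful} in a slot if it achieves less than this allowance.

\emph{First bound.} We have $G(t+1)\ge(G(t)+\xi(t))^+$. So $G$ dominates the recursion $Z(t+1)=(Z(t)+\xi(t))^+$ started at zero, whose mean increases to its stationary mean. In stationarity let $I=(Z+\xi)^-$. Then $I\le N$ and $\E I=m$. Squaring the recursion gives
\[
2m\E Z=\E\xi^2-\E I^2\ge\sigma^2-Nm,
\]
which proves the first bound.

\emph{Second bound.} The allowances exceed the input to $G$ by $m$ per slot on average, and $\E G(t)=o(t)$. Hence wasteful cells occur at average rate at most $m$.

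Assign each relayed packet to the cross pair formed by its destination and its \emph{first relay}, the receiver of its first transmission. Label the sides of each block $+1$ and $-1$, and let $\chi_e$ be the label of the pair $e$. Let $D_k$ be the sum of the labels of the packets assigned to block $k$. Then $\sum_k|D_k|\le U$.

A transmission over a cross pair $e$ is \emph{regular} if it sends a fresh packet, or if it is a delivery by the first relay. In both cases it changes $D_k$ by $-\chi_e$, where $k$ is the block of $e$.

The only other event that changes some $D_k$ is an \emph{irregular delivery}, in which a relayed packet is delivered by another node. If that node is the source, the delivering cell is wasteful. Otherwise the node obtained the packet in a wasteful cell. Different packets account for different transmissions, so irregular deliveries also occur at average rate at most $m$.

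Let $\omega_k=-\sum\chi_e$, summed over the pairs $e$ of block $k$ that occupy a cell by themselves. Write $\Delta D_k=\omega_k+J_k$. Three kinds of event contribute to $\sum_k|J_k|$, each by at most one:
\begin{itemize}
\item a cell with three or more nodes;
\item an irregular delivery;
\item a cross pair that occupies a cell by itself and makes no regular transmission.
\end{itemize}
In the last case the cell is wasteful or carries an irregular delivery. The time average of $\E\sum_k|J_k|$ is therefore at most
\[
\binom N3C^{-2}+3m\le J^*:=\frac{Nd^2}6+3Nd(1-\rho).
\]

The variable $\omega_k$ is independent of the past, has mean zero, and satisfies $|\omega_k|\le2$. Pairs on opposite sides share a node, so they never cancel in $\omega_k$. Hence $\E\omega_k^2\ge4q$.

Let $n_0=\binom{N/2}2$ be the number of blocks, and put $M=n_0q/J^*$. Let $f(x)=x^2/2$ for $|x|\le M$, and $f(x)=M|x|-M^2/2$ otherwise. This function is convex and $M$-Lipschitz, so
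\[
\E_t\Delta f(D_k)\ge2q\,\mathbf 1\{|D_k|\le M-2\}-M\E_t|J_k|.
\]
Sum over blocks and slots, and use $\E\sum_kf(D_k(t))\le M\E U(t)=o(t)$. On average, at most $MJ^*/(2q)=n_0/2$ blocks have $|D_k|\le M-2$. Thus $\bar U\ge n_0(M-2)/2$. Finally, $n_0q=\Omega(Nd)$ gives $M=\Omega(1/(1-\rho+d))$.
\end{IEEEproof}

\textbf{Remark:} Encounters between two nodes move each $D_k$ as a random walk, which a policy can restrain only by wasting capacity. Cells with three nodes offer a choice of pair at no cost. The next policy uses that choice.

\subsection{Balanced Relaying}\label{sec:br}

Each node has a queue of its own packets. If it is asked to send one and has none, it sends a dummy, which is then treated like a real packet. Each cross pair $e$ has a logical FIFO queue of length $Z_e$. This contains the packets held by one end of $e$ and addressed to the other.

Let $S_a(t)$ be the number of arrivals at $a$ before slot $t$, minus the number of own packets and dummies that $a$ has sent. It may be negative. Define
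\begin{equation}\label{eq:V}
V_a=3S_a+S_{a'}+\sum_{b\ne a,a'}Z_{ab}.
\end{equation}
At the start of each slot, put $u_a=1$ for the $N/2$ nodes with the largest $V_a$, and $u_a=-1$ for the rest. In each block, put $s_e=1$ on the side with the larger total queue length, and $s_e=-1$ on the other side. Break ties arbitrarily. Set $y_{ab}=s_{ab}+(u_a+u_b)/20$. Each cell with at least two nodes then acts as follows.
\begin{itemize}
\item If it contains a couple, it chooses one of its couples and a direction uniformly. The sender delivers one of its own packets.
\item Otherwise it picks a pair $e$. If it has exactly three nodes, $e$ is picked with probability $\frac13+\frac18(y_e-y_{\rm av})$, where $y_{\rm av}$ is the mean of $y$ over the three pairs. In all other cells the choice is uniform.
\item If the picked pair has $Z_e>0$, it delivers its oldest packet. If $Z_e=0$, a fair coin selects one end, which hands one of its own packets to the other.
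\end{itemize}
The probabilities are valid because $|y_e|\le1.1$. The policy does not use $\lambda$.

\begin{lemma}\label{lem:ub}
Under balanced relaying, for all $t$ and all $\zeta\in(0,1)$,
\begin{multline*}
\E U(t)\le\frac{\sigma^2}{4(1-\zeta)m}\\
+O\Big(\frac Nd\Big[N+\ln\Big(1+\frac d{\zeta(1-\rho)}\Big)\Big]\Big).
\end{multline*}
\end{lemma}

\begin{IEEEproof}
Let $\theta=\kappa d$, where $\kappa>0$ is a sufficiently small absolute constant.

\emph{Step 1: selection probabilities.}
Let $r$ be the probability that a given cross pair would be picked if three-node cells also chose uniformly. A given triple occupies a cell by itself with probability $p_3=C^{-2}(1-1/C)^{N-3}$. Put $g=(N-4)p_3/12$. Then $g=\Theta(d/C)$, $gN=\Theta(d^2)$, and $r\ge(N-4)p_3/3=4g$.

In a cell $\{a,b,c\}$ without a couple,
\[
y_{ab}-y_{\rm av}=\frac{2s_{ab}-s_{ac}-s_{bc}}3+\frac{u_a+u_b-2u_c}{60}.
\]
Sum this over the $N-4$ choices of $c$, using $s_{ac}+s_{ac'}=0$ and the fact that the $u$'s of all $N$ nodes sum to zero. The conditional probability of picking $ab$ is
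\begin{equation}\label{eq:r}
r_{ab}=r+g\Big[s_{ab}+\frac{u_a+u_b}{40}+\frac{u_a+u_{a'}+u_b+u_{b'}}{20(N-4)}\Big].
\end{equation}
We have $r_e\le1/C$ and $|r_e-r-gs_e|\le g/10$. Summing~\eqref{eq:r} over $b$ gives
\begin{equation}\label{eq:rsum}
\sum_{b\ne a,a'}r_{ab}=(N-2)r+\frac g{40}\big[(N-1)u_a+u_{a'}\big].
\end{equation}

\emph{Step 2: one block.}
Let $z$ be the vector of the four queue lengths in a block, and let $P\ge P'$ be the totals of its sides. Then $z\cdot\E_t\Delta z=\sum_er_ev_e$. Here $v_e=-Z_e$ if $Z_e>0$, and $v_e$ is half the total of the opposite side if $Z_e=0$.

If $P'=0$, then $\sum_e(r+gs_e)v_e=-2gP$. If $P'>0$, each side has at most one empty queue, and this sum is at most
\begin{multline*}
(r+g)(P'/2-P)+(r-g)(P/2-P')\\
\le-\tfrac r2(P+P')\le-2g(P+P').
\end{multline*}
Since $\sum_e|v_e|\le2(P+P')$, both cases give $z\cdot\E_t\Delta z\le-g\|z\|$. At most two pairs of a block are picked in a slot, so $\|\Delta z\|\le2$ and $\E_t\|\Delta z\|^2\le8/C$.

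Let $F=(\|z\|^2+d^{-2})^{1/2}$. By concavity of the square root,
\[
\E_t\Delta F\le\frac{4/C-g\|z\|}F\le\frac{4/C+g/d}F-g.
\]
The right side is always at most $O(g)$. It is at most $-g/2$ when $F\ge K/d$, for an absolute constant $K$. Also $|\Delta F|\le\|\Delta z\|$. Put $\delta=\theta g/4$. For small $\kappa$ we have $32\theta^2/C\le\delta$, and therefore
\begin{equation}\label{eq:F}
\delta+\E_t\big[\theta\Delta F+4\theta^2(\Delta F)^2\big]\le O(\delta)\,\mathbf 1\{F<K/d\}.
\end{equation}

\emph{Step 3: the blocks of one couple.}
Let $Y_a=\sum_kF_k$, summed over the $N/2-1$ blocks that involve the couple $\{a,a'\}$. We claim that $Y=Y_a$ satisfies, for all $t$,
\begin{equation}\label{eq:two}
\E e^{\theta Y(t)}\le e^{O(N)},\qquad\E_te^{\theta\Delta Y}\le1+O(d^3).
\end{equation}
Every pair in these blocks contains $a$ or $a'$, so at most two blocks change in a slot. Thus $|\Delta Y_a|\le4$, $\E_t\Delta Y_a\le O(d^2)$ and $\E_t(\Delta Y_a)^2=O(d)$. This gives the second inequality.

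For the first, fix $T$ and define, for $t\le T$,
\[
\Psi(t)=\prod_k\big(1+e^{\theta F_k(t)-\delta(T-t)}\big).
\]
Let $x_k=\theta F_k(t)-\delta(T-t-1)$ and $\pi_k=e^{x_k}/(1+e^{x_k})$. By convexity of $\ln(1+e^x)$, advancing $t$ with $F_k$ held fixed multiplies the $k$th factor by at most $e^{\delta\pi_k}$. Updating $F_k$ then multiplies it by $1+\ell_k$, where $\ell_k=\pi_k(e^{\theta\Delta F_k}-1)$. At most two $\ell_k$ are nonzero and $|\theta\Delta F_k|\le1$, so
\begin{align*}
\prod_k(1+\ell_k)&\le1+\sum_k(\ell_k+\ell_k^2)\\
&\le1+\sum_k\pi_k\big[\theta\Delta F_k+4\theta^2(\Delta F_k)^2\big].
\end{align*}
If $F_k<K/d$, then $\pi_k\le e^{\kappa K-\delta(T-t-1)}$. By~\eqref{eq:F},
\[
\E_t\Psi(t+1)\le\Psi(t)\exp\big(O(N)\,\delta e^{-\delta(T-t-1)}\big).
\]
The exponents sum to $O(N)$ over $t<T$, and $\Psi(1)\le e^{O(N)}$. Since $\Psi(T)\ge e^{\theta Y_a(T)}$, the claim follows.

\emph{Step 4: balance between sources.}
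Suppose the pair $ab$ is picked. A delivery changes $V_a$ by $-1$. A first hop changes it by $-3$ if $a$ sends, and by $+1$ if $b$ sends. So the mean change is $-1$, whatever the value of $Z_{ab}$. Picking a pair $a'b$ leaves $V_a$ unchanged, since a first hop by $a'$ lowers $S_{a'}$ and raises $Z_{ab}$. Other cross pairs do not affect $V_a$.

Arrivals and direct deliveries have the same mean effect on every $V_a$. Hence~\eqref{eq:rsum} gives, for any nodes $a,b$,
\begin{equation}\label{eq:dV}
\E_t\Delta(V_a-V_b)=-\frac g{40}\big[(N-1)(u_a-u_b)+u_{a'}-u_{b'}\big].
\end{equation}
The increment $\Delta V_a$ is bounded by an absolute constant, and is nonzero with probability at most $d+2\lambda\le2d$.

Let $\Phi=\sum_{a,b}e^{\theta(V_a-V_b)}$, and split it into four parts according to $(u_a,u_b)$. The part with $(1,-1)$ is the largest, and the part with $(-1,1)$ is at most $N^2/4$. Therefore
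\[
\sum_{a,b}(u_a-u_b)e^{\theta(V_a-V_b)}\ge\frac{\Phi-N^2}2.
\]
Using~\eqref{eq:dV} and $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{align*}
\E_t\Delta\Phi&\le-\frac{\theta g}{40}\Big[\frac{N-1}2(\Phi-N^2)-2\Phi\Big]+O(\theta^2d)\Phi\\
&\le-\frac{\theta gN}{100}\Phi+\frac{\theta gN}{80}N^2.
\end{align*}
The last step uses $N\ge128$, $gN=\Theta(d^2)$ and small $\kappa$. Since $\Phi(1)=N^2$, induction gives $\E\Phi(t)\le2N^2$.

Let $V=\frac1N\sum_aV_a$. By Jensen's inequality, $e^{\pm\theta(V_a-V)}\le\Phi/N$. Also,~\eqref{eq:dV} gives $\E_te^{\theta\Delta(V_a-V_b)}\le1+O(d^3)$ for all $a,b$. Applying Jensen's inequality again shows that~\eqref{eq:two} holds for $Y=\pm(V_a-V)$.

\emph{Step 5: a maximal inequality.}
Let $Y$ satisfy~\eqref{eq:two}, and put $x=\zeta(\lambda^*-\lambda)/2$. Going backwards from $t$, cut time into intervals of $L=\lceil d^{-3}\rceil$ slots. Dividing $e^{\theta Y}$ by successive powers of $1+O(d^3)$ gives a nonnegative supermartingale. By its maximal inequality, $Y$ exceeds a level $y$ within a given interval with probability at most $e^{O(N)-\theta y}$. Hence
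\[
\Pr\Big\{\max_{\tau\le t}\,[Y(\tau)-x(t-\tau)]>y\Big\}\le e^{O(N)-\theta y}\sum_{i\ge0}e^{-\theta xLi}.
\]
The sum is at most $1+1/(\theta xL)$, and $\theta xL=\Omega(\zeta(1-\rho)/d)$. Integrating over $y$ gives
\begin{equation}\label{eq:max}
\E\max_{\tau\le t}\,[Y(\tau)-x(t-\tau)]^+=O(\mathcal E),
\end{equation}
where $\mathcal E=\frac1d\big[N+\ln\big(1+\frac d{\zeta(1-\rho)}\big)\big]$.

\emph{Step 6: the real queues.}
Solving~\eqref{eq:V} for $S_a$ gives
\[
8S_a=3V_a-V_{a'}-3\sum_bZ_{ab}+\sum_bZ_{a'b}.
\]
The two sums add up to at most $2Y_a$. Hence $|S_a-V/4|$ is at most twice the largest of $Y_a$, $\pm(V_a-V)$ and $\pm(V_{a'}-V)$. Each of these five processes satisfies~\eqref{eq:max}.

Since $\sum_aV_a=4\sum_aS_a+2\sum_eZ_e$, the increment of $V/4$ is exactly $\xi/(2N)$. So $V/4$ is a random walk with drift $-(\lambda^*-\lambda)$ and step variance $\sigma^2/(4N^2)$.

Consider the last slot in which $a$ sent a dummy of its own, if there is one. Just after that slot it has at most one own packet. Its source queue at time $t$ is therefore at most $1+\max_{\tau\le t}[S_a(t)-S_a(\tau)]$. This in turn is at most
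\begin{align*}
&1+\max_{\tau\le t}\big[(V(t)-V(\tau))/4+2x(t-\tau)\big]\\
&\quad+2\max_{\tau\le t}\big[\,|S_a(\tau)-V(\tau)/4|-2x(t-\tau)\big].
\end{align*}
The last term has mean $O(\mathcal E)$ by~\eqref{eq:max}.

Kingman's bound~\cite{Kingman} states that the supremum of a random walk with drift $-v<0$ and step variance $s^2$ has mean at most $s^2/(2v)$. After reversing time, it bounds the mean of the middle term by
\[
\frac{\sigma^2}{8N^2(1-\zeta)(\lambda^*-\lambda)}=\frac1N\cdot\frac{\sigma^2}{4(1-\zeta)m}.
\]
Finally, the relays hold at most $\sum_aY_a$ packets, and $\E Y_a=O(N/d)$ by~\eqref{eq:two}. Summing over the nodes proves the lemma.
\end{IEEEproof}

\subsection{The Optimal Delay}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:opt}]
We use $W=\bar U/(N\lambda)$ and $\lambda=\Theta(\rho d)$ throughout.

\emph{Lower bound.} Theorem~\ref{thm:low} gives $W=\Omega((\log N+N\rho)/d)$, which suffices for $\rho\le1/2$. For $\rho>1/2$ it gives $\bar U=\Omega(N^2)$, which absorbs the negative terms in Lemma~\ref{lem:lb}. In this range $\sigma^2/m=\Theta(1/(1-\rho))$ by~\eqref{eq:var}. Hence
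\[
\bar U=\Omega\Big(\frac{N^2}{1-\rho+d}+\frac1{1-\rho}\Big),
\]
which supplies the last two terms of~\eqref{eq:opt}.

\emph{BWS.} If $\lambda\le\alpha/12000$, then~\eqref{eq:bwscell} follows from~\eqref{eq:b}. Otherwise $\rho=\Omega(1)$. By convexity of $\Lambda$, we may take $\epsilon=(1-\rho)\alpha/N$ in~\eqref{eq:a}. Since $\E\beta\le3\E X_1+2N\lambda=O(Nd)$, we get $\bar U=O(N^2/(1-\rho))$, and~\eqref{eq:bwscell} follows again. If $1-\rho\ge d/4$, then $1-\rho\ge(1-\rho+d)/5$, so this matches~\eqref{eq:opt}.

\emph{Balanced relaying.} If $1-\rho<d/4$, then $\rho>1/2$ and $1-\rho+d=\Theta(d)$. Take $\zeta=1/2$ in Lemma~\ref{lem:ub}, and use $\ln(1+z)\le\ln N+z/N$. This gives $\bar U=O(N^2/d+1/(1-\rho))$, which matches~\eqref{eq:opt}.

\emph{The limit.} Fix $N$ and $C$. Multiply the first bound of Lemma~\ref{lem:lb} and the bound of Lemma~\ref{lem:ub} by $(\lambda^*-\lambda)/(N\lambda)$. Let $\lambda\uparrow\lambda^*$ and then $\zeta\downarrow0$. Both bounds tend to the right side of~\eqref{eq:ht}.
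\end{IEEEproof}

\section{Related Work}\label{sec:related}

Backpressure originates in~\cite{TE}, and its drift analysis is developed in~\cite{GNT}. The closest algorithm to BWS is BWAR~\cite{BWAR}, which also has a journal version~\cite{BWAR2}. The separate duplicate buffers, the ideal removal of delivered packets, and the telescoping argument in Theorem~\ref{thm:bws}(a) come from that work. Halving a budget of copies is the binary Spray and Wait scheme of Spyropoulos \emph{et al.}~\cite{SW}. We add the destination window, the rule for busy receivers, and an analysis under contention.

Two-hop relaying is due to Grossglauser and Tse~\cite{GT}. The closest delay results are those of Neely and Modiano~\cite{NM}, summarized in the introduction. Urgaonkar and Neely~\cite{UN} extend the model to Markovian mobility, with a delay bound that still contains the factor $N/(1-\rho)$. Chen \emph{et al.}~\cite{Chen} treat Poisson pairwise meetings. They obtain the two-hop delay $(N-1)/(\lambda^*-\lambda)$, with $\lambda^*$ the capacity of that model, and a lower bound linear in $\lambda$. The lower bounds in~\cite{NM,Chen} stay finite as the load approaches capacity. Tradeoffs with adjustable transmission ranges or coding~\cite{LS,YYS,KYS} concern other classes of policies.

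Several of our tools have precedents in queueing theory. The first bound of Lemma~\ref{lem:lb} is the standard comparison with a pooled single queue, as in~\cite{ES}. The quantity $D_k$ is related to the linear martingale with which Nazarathy \emph{et al.}~\cite{NRS} show that a critical push-pull network cannot be stabilized without idling. Lemma~\ref{lem:lb} finds $\Theta(N^2)$ such quantities in the mobile network and bounds the cost of controlling them. The function $\Phi$ is a variant of the exponential potentials used in load balancing~\cite{PTW}.

To our knowledge, the characterization~\eqref{eq:opt} and the limit~\eqref{eq:ht} are new, as is a throughput-optimal algorithm with the delay bound~\eqref{eq:b}.

\section{Conclusion and Future Work}\label{sec:concl}

BWS keeps the throughput guarantee of BWAR, and it gives an explicit delay bound for light Bernoulli traffic when all pairs of nodes meet. For the cell-partitioned model with paired traffic, BWS and balanced relaying together attain the optimal order of uncoded delay at every load.

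Several questions remain. Both policies use a control plane, and we have not analyzed versions that rely on timeouts and local information. Our constants are large and have not been optimized. Balanced relaying is designed for paired traffic, and we have not determined the optimal delay near capacity for other traffic matrices. It would also be useful to treat mobility with memory.

\end{document}
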